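# A CRITERION FOR THE QUADRATIC DEVIATION OF DENSITY ESTIMATES TO BE ASYMPTOTICALLY NORMAL UNIFORMLY IN THE WEIGHT

Claude

*Autonomous unpublished manuscript*

## Summary

The weighted quadratic deviation of a bivariate kernel density estimate and the associated independence statistic are asymptotically normal for each fixed weight. We study the bounded countable classes of weights on a square over which this holds uniformly. The density is smooth and positive on the square, and the kernel is bounded and symmetric with finite second moment. The bandwidths satisfy $nh^2\ge(\log n)^3$ and $h=o(n^{-1/5})$, and do not drop abruptly.

If the Fourier transform of the kernel is $O(|\xi|^{-s})$ for some $s>1$, we obtain a necessary and sufficient condition involving only the geometry of the class. It lies strictly between the Donsker property and pregaussianity. For the rectangular kernel, which has $s=1$, it is not sufficient. Without the Fourier condition, it suffices that the limit process be bounded with expected modulus of continuity $o((\log 1/\delta)^{-1/2})$, and here $o$ cannot be replaced by $O$.

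## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a law $P$ on the plane with density $f$. Write $v_r(x)=r^{-2}v(x/r)$, and let $f_n=n^{-1}\sum_iW_h(\cdot-X_i)$ be the estimate with kernel $W$ and bandwidth $h=h_n$. Following Bickel and Rosenblatt [2], Rosenblatt [14] studied

$$T_n(a)=nh^2\int(f_n-f)^2a\qquad\text{and}\qquad T_n(a)=nh^2\int(f_n-g_{1n}\otimes g_{2n})^2a,\tag{1}$$

where $g_{1n},g_{2n}$ are the marginals of $f_n$. Ghorai [5] extended the limit theorems to kernels of unbounded support. He also repaired the proof by treating the deviation as a function of the region of integration and showing, in his Lemma 4, that prescribed thin regions contribute little variance. His weight $a$ need only be bounded and integrable, but it is fixed in advance.

To locate a lack of fit or of independence, one has to choose the region or the weight from the data. This note determines how large the class of candidates may be.

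The later theorems of Hall [9] and of Giné and Mason [6] also concern a single integral. Uniformity in the kernel was studied for the $L_1$ deviation in [7], and Imai and Koike [10] give Gaussian approximations for growing finite families of $U$-statistics. Closest to our question are Khmaladze's partial sums of chi-square type statistics [11] and the theory of set-indexed sums, where the usual sufficient conditions are entropy with inclusion [1] or, for bounded summands, metric entropy [3]. For *linear* functionals of smoothed empirical measures, uniform limit theorems are available over pregaussian classes which are not Donsker [8], [13].

We know of no earlier necessary and sufficient condition for (1). Ours rests on Talagrand's theorem on exponential processes [16]. The results are stated in Section 2 and proved in Section 3.

## 2. Main results

Let $D=[0,1]^2$. Throughout, $\mathcal A$ is a countable class of measurable functions which vanish off $D$ and satisfy $|a|\le1$. We use the following assumptions.

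**(B1)** $W$ is bounded, $W(u)=W(-u)$, $\int W=1$ and $\int|u|^2|W(u)|du<\infty$.

**(B2)** $f$ is positive on $D$. On the whole plane it is bounded and has bounded continuous derivatives of the first two orders.

**(B3)** $nh^2\ge(\log n)^3$, $h=o(n^{-1/5})$ and $\inf_n h_{n+1}/h_n>0$.

**(B4)** $|\hat W(\xi)|\le C(1+|\xi|)^{-s}$ for some $s>1$, where $\hat W(\xi)=\int e^{-i\xi\cdot u}W(u)du$.

The tail conditions (A5) and (A6) of [5] are not imposed. Assumption (B4) holds for the Gaussian kernel, for products of Epanechnikov or triangular kernels, and for the uniform density on a disc.

All results apply to both statistics in (1). For the first, put $m_n=\|W\|_2^2f$. For the second, assume that $f=g_1\otimes g_2$ and $W=K_1\otimes K_2$, with $K_i$ even and $\int K_i=1$, and put

$$m_n=(\|K_1\|_2^2g_1-hg_1^2)\otimes(\|K_2\|_2^2g_2-hg_2^2).$$

Let $B$ be Gaussian white noise on the plane, and set

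$$Z_n(a)=h^{-1}\Big(T_n(a)-\int am_n\Big),\qquad Z(a)=\sqrt2\,\|W*W\|_2\,B(af).$$

These constants differ from those printed in (6) and (10) of [5], and are derived in Lemma 3. We say that the *uniform limit theorem* holds over $\mathcal A$ if $Z$ has a tight version in $\ell^\infty(\mathcal A)$ and $Z_n$ converges weakly to it.

For a countable set $T\subset L^2$ let $w(T)=E\sup_{t\in T}|B(t)|$. Put

$$\mathcal A(\delta)=\{a-a':a,a'\in\mathcal A,\ \|a-a'\|_2\le\delta\},\qquad\omega(\delta)=w(\mathcal A(\delta)).$$

The class is *pregaussian* if it is totally bounded in $L^2$ and $\omega(\delta)\to0$ as $\delta\to0$. Talagrand's functionals are

$$\gamma_q(T,d)=\inf\,\sup_{t\in T}\sum_{k\ge0}2^{k/q}\operatorname{diam}_d A_k(t),\qquad q=1,2.$$

The infimum is over increasing sequences of partitions of $T$, starting from the trivial one, with at most $2^{2^k}$ cells at stage $k$. Here $A_k(t)$ is the cell containing $t$.

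Fix a real even function $\kappa$ whose Fourier transform is smooth, equals 1 for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. Define

$$d_r(a,a')=\|\kappa_r*(a-a')\|_\infty,\qquad\Gamma(r)=r\,\gamma_1(\mathcal A,d_r).$$

Thus $\Gamma(r)$ measures the size of the class in the supremum norm after blurring at scale $r$.

**THEOREM 1.** *Assume* (B1)–(B3). *If the uniform limit theorem holds over $\mathcal A$, then*

$$\mathcal A\text{ is pregaussian}\quad\text{and}\quad\lim_{r\to0}\Gamma(r)=0.\tag{2}$$

*If* (B4) *also holds, then* (2) *is sufficient.*

Condition (2) does not involve $f$, $W$ or the bandwidths. The next conditions are easier to check.

**THEOREM 2.** *Under* (B1)–(B3) *the uniform limit theorem holds in each of the following cases:*

(i) *$\mathcal A$ is totally bounded in $L^2$ and $\omega(\delta)=o((\log1/\delta)^{-1/2})$;*

(ii) (B4) *holds and $\mathcal A$ is $P$-Donsker.*

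No choice of kernel or bandwidth within these assumptions improves the rate in (i).

**THEOREM 3.** *For each $\tau\in(1/2,1]$ there is a pregaussian class of indicators of finite unions of squares, with $\omega(\delta)=O((\log1/\delta)^{1/2-\tau})$, over which the uniform limit theorem fails for all $W$, $f$ and $(h_n)$ satisfying* (B1)–(B3). *If $\tau<1$, then $\sup_{\mathcal A}|Z_n|$ is not even bounded in probability.*

The exponent in (B4) cannot be improved either.

**THEOREM 4.** *Let $W$ be the indicator of $[-1/2,1/2]^2$, so that $\hat W(\xi)=O(|\xi|^{-1})$, and assume* (B2) *and* (B3). *There is a class, depending on $(h_n)$, which satisfies* (2) *but over which the uniform limit theorem fails.*

## 3. Proofs of the theorems

The sign $\lesssim$ hides constants which do not depend on $n$ or on the class. Let $H=L^2(D)$, with elements extended by zero off $D$. For a bounded countable $T\subset H$ put $p_T(x)=\sup_{t\in T}|\langle x,t\rangle|$. We use the following known results.

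**(F1) Gaussian comparison** [12, Chapter 3]. If two centred Gaussian processes, linear in $t\in H$, satisfy $\operatorname{Var}G(t)\le\operatorname{Var}G'(t)$ for all $t$, then $E\sup_T|G|\le E\sup_T|G'|$. Also, the $L^2$ covering numbers of a pregaussian class satisfy $\varepsilon^2\log N(\varepsilon)\to0$.

**(F2) Chaining** [17, Chapters 2 and 8]. We have $\gamma_2(T,\|\cdot\|_2)\lesssim w(T)$. If $B'$ is an independent copy of $B$ and $\mathcal M$ is a countable set of Hilbert–Schmidt operators containing 0, then

$$E\sup_{M\in\mathcal M}|\langle B,MB'\rangle|\lesssim\gamma_2(\mathcal M,\|\cdot\|_{HS})+\gamma_1(\mathcal M,\|\cdot\|_{op}).$$

**(F3) Exponential processes** [16]. If the $L_z$ are independent with density $e^{-|x|}/2$ and $T\subset\ell^2$ is countable, then $\gamma_1(T,\|\cdot\|_\infty)\lesssim E\sup_{t\in T}|\sum_zt_zL_z|$.

**(F4) Sample covariances** [15, Theorem 3.1]. If the $y_i$ are i.i.d. vectors with $\|y_i\|\le M$ and $\|Ey_1\otimes y_1\|_{op}\le1$, then

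$$E\Big\|n^{-1}\sum_{i\le n} y_i\otimes y_i-Ey_1\otimes y_1\Big\|_{op}\le CM\sqrt{\log n/n}$$

whenever the right side is less than 1. The bound is free of the dimension, so it holds in $H$.

**(F5) Decoupling** [4]. For a symmetric Banach space valued kernel $k$ and an independent copy $(X_j')$ of the sample, let $R$ and $R'$ be the norms of $\sum_{i\ne j}k(X_i,X_j)$ and $\sum_{i\ne j}k(X_i,X_j')$. Then $\Pr(R>u)\le C\Pr(CR'>u)$, and the same holds with $R$ and $R'$ interchanged.

**(F6) Hoffmann-Jørgensen's inequality** [12, Theorem 6.20]. If the $y_i$ are independent centred vectors and $p$ is a continuous seminorm with $p(y_i)\le M$, then $Ep(\sum y_i)^2\lesssim(Ep(\sum y_i))^2+M^2$.

The first lemma compares a sum with its Gaussian counterpart in both directions. Its last step adapts the usual proof of the multiplier inequality [18, Section 2.9].

**LEMMA 1.** *Let $y_1,\dots,y_n$ be i.i.d. centred elements of $H$ with $\|y_i\|_2\le M$. Let $S=n^{-1/2}\sum y_i$, and let $G$ be centred Gaussian with the same covariance $\Sigma$. Then*

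$$Ep_T(S)\lesssim Ep_T(G)+Mn^{-1/2}(\log n)\,w(T),$$

*and the same holds with $S$ and $G$ interchanged.*

PROOF. Take $M=1$, and write $p=p_T$, $w=w(T)$ and $\rho=C_0\sqrt{\log n/n}$. Let $\hat\Sigma=n^{-1}\sum y_i\otimes y_i$. Apply (F4) to $(\Sigma+\rho^2I)^{-1/2}y_i$. For $C_0$ large there is a random $\Delta\ge0$ with $E\Delta\le1/2$ such that

$$(1-\Delta)(\Sigma+\rho^2I)\le\hat\Sigma+\rho^2I\le(1+\Delta)(\Sigma+\rho^2I).$$

Let $S^*=n^{-1/2}\sum\zeta_iy_i$ with independent standard normal $\zeta_i$. Given the $y_i$, it is Gaussian with covariance $\hat\Sigma$. Hence (F1) gives

$$\tfrac12Ep(G)-\rho w\le Ep(S^*)\le2(Ep(G)+\rho w).\tag{3}$$

By symmetrization $Ep(S)\lesssim Ep(S^*)\lesssim Ep(G)+\rho w$, which proves the first assertion.

For the second, write $S^*=\int_0^\infty S_u\,du$, where $S_u=n^{-1/2}\sum\operatorname{sgn}(\zeta_i)1\{|\zeta_i|>u\}y_i$. There are three bounds:

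$$Ep(S_u)\le2Ep(S),\qquad Ep(S_u)\lesssim e^{-u^2/4}Ep(G)+\rho w,\qquad Ep(S_u)\lesssim\sqrt n\,e^{-u^2/2}w.$$

The first follows from Jensen's inequality, applied separately to the terms of each sign. The second is the bound just proved, since $S_u$ has covariance $\Pr(|\zeta_1|>u)\Sigma$. The third is the triangle inequality with $\sup_T\|t\|_2\lesssim w$.

Use them for $u\le u_0$, for $u_0<u\le2\sqrt{\log n}$, and for the remaining $u$, respectively. For a large constant $u_0$ this gives

$$Ep(S^*)\le2u_0Ep(S)+\tfrac14Ep(G)+Cn^{-1/2}(\log n)w.$$

Combine this with (3). ∎

Call a random element $F$ of $H$, depending on $n$, *tame* if for some constant $C$

$$E\|F\|_2^2\le C,\qquad E\big\|F1\{|F|>C\sqrt{\log n}\}\big\|_2^2\le Cn^{-2}.$$

Centred Gaussian fields with bounded pointwise variance are tame. For $\mathcal B\subset\mathcal A-\mathcal A$ and independent $F,F'$ put

$$\mathcal E(F,F')=h^{-1}E\sup_{b\in\mathcal B}\Big|\int bFF'\Big|.$$

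When $F'$ is a copy of $F$, write $\mathcal E(F)$ or $\mathcal E(F;\mathcal B)$.

**LEMMA 2.** *Let $F,\tilde F,F'$ be tame, and suppose that $Ep_T(F)\lesssim Ep_T(\tilde F)+\eta h\,w(T)$ for all $T$. Then*

$$\mathcal E(F,F')\lesssim\mathcal E(\tilde F,F')+\eta\sqrt{\log n}\,w(\mathcal B)+(nh)^{-1}.$$

*In particular, if $F$ is centred Gaussian with covariance at most $Ch^2I$, then*

$$\mathcal E(F,F')\lesssim\sqrt{\log n}\,w(\mathcal B)+(nh)^{-1}.\tag{4}$$

PROOF. By the Schwarz inequality, replacing $F'$ by $F''=F'1\{|F'|\le C\sqrt{\log n}\}$ changes each $\mathcal E$ by $O(1/(nh))$. Condition on $F''$ and take $T=\{bF'':b\in\mathcal B\}$. By (F1), $w(T)\lesssim\sqrt{\log n}\,w(\mathcal B)$. For (4), take $\tilde F=0$ and $\eta=1$. ∎

We now return to the statistics. Let $\Phi(y)\in H$ be the function $x\mapsto h^{-1}W((x-y)/h)$. Let $\Pi$ be the following orthogonal projection of $L^2(P)$. For the first statistic $\Pi=I-P$, that is, subtraction of the mean. For the second $\Pi=(I-P_1)(I-P_2)$, where $P_i$ integrates out the $i$th coordinate. Put

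$$\Psi_i=(\Pi\Phi)(X_i),\qquad S=n^{-1/2}\sum_i\Psi_i.$$

Since $f$ is bounded and $W$ is bounded and integrable,

$$\|\Psi_1\|_2\lesssim1,\quad\|\Psi_1\|_\infty\lesssim h^{-1},\quad E\Psi_1(x)^2\lesssim1,\quad E(\Phi(X_1)-\Psi_1)(x)^2\lesssim h,\tag{5}$$

$$E\langle\Psi_1,t\rangle^2\le E\langle\Phi(X_1),t\rangle^2=h^2\int(W_h*t)^2f\lesssim h^2\|t\|_2^2.\tag{6}$$

For the last bound in (5), note that $P\Phi=O(h)$ and $|P_2\Phi(y)(x)|\lesssim|K_1((x_1-y_1)/h)|$, and similarly for $P_1$. Bernstein's inequality and (B3) give $\Pr(|S(x)|>C\sqrt{\log n})\le2n^{-4}$ for large $C$. As $|S|\lesssim n$, the field $S$ is tame.

**LEMMA 3.** *Assume* (B1)–(B3). *The finite-dimensional distributions of $Z_n$ converge to those of $Z$. If $\mathcal A$ is pregaussian, then $\sup_{\mathcal A}|Z_n-U_n|\to0$ in probability, where*

$$U_n(a)=(nh)^{-1}\sum_{i\ne j}\int a\Psi_i\Psi_j.$$

PROOF. Let $\mathcal A$ be pregaussian, so that $w(\mathcal A)<\infty$.

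The first statistic is $\int a(S+\beta)^2$, where $\beta=\sqrt nh(W_h*f-f)$ and $\|\beta\|_\infty\lesssim\sqrt nh^3$. Here $\int_D\beta^2\lesssim nh^6=o(h)$. By Lemma 1, (6) and (F1),

$$E\sup_{\mathcal A}|\langle S,a\beta\rangle|\lesssim h\|\beta\|_\infty w(\mathcal A)=o(h).$$

The second statistic is $\int a(S-\beta')^2$, where $\beta'=\sqrt nh\,(g_{1n}-Eg_{1n})\otimes(g_{2n}-Eg_{2n})$. Independence of the coordinates gives $E\|\beta'\|_2^2\lesssim1/n=o(h^2)$. In both cases, therefore, $T_n(a)=\int aS^2+o_P(h)$ uniformly in $a$.

Taylor's formula gives $E\Psi_1(x)^2=m_n(x)+O(h^2)$. By (5), the vector $\Psi_1^2-E\Psi_1^2$ has norm $O(1/h)$. Its covariance is at most $CI$, since $\langle\Psi_1^2,t\rangle^2\le\|\Psi_1\|_2^2\int t^2\Psi_1^2$. Thus Lemma 1 gives

$$E\sup_{\mathcal A}\Big|(nh)^{-1}\sum_i\int a(\Psi_i^2-E\Psi_i^2)\Big|\lesssim(nh^2)^{-1/2}w(\mathcal A)\to0.\tag{7}$$

This proves the second assertion.

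By linearity, the first assertion need only be proved for $U_n(a)$ with a single bounded $a\ne0$. Let $k(y,z)=\int a\,\Pi\Phi(y)\,\Pi\Phi(z)$ and $k_0(y,z)=\int a\Phi(y)\Phi(z)$. By (5) and (6), $E(k-k_0)^2=O(h^3)$. By continuity of translation,

$$k_0(y,y+hv)=\int a(y+hu)W(u)W(u-v)du\to a(y)(W*W)(v)\quad\text{in }L^2(dy\,dv).$$

Hence $Ek^2\sim h^2\|W*W\|_2^2\int a^2f^2$.

The kernel $k$ is bounded, symmetric and degenerate. By (6), its operator norm on $L^2(P)$ is $O(h^2)$. So $k_2(y,z)=Ek(y,X_1)k(z,X_1)$ satisfies $Ek_2^2=O(h^6)$, and

$$(Ek_2^2+n^{-1}Ek^4)/(Ek^2)^2\lesssim h^2+(nh^2)^{-1}\to0.$$

This is Hall's condition [9, Theorem 1] for $\sum_{i\ne j}k(X_i,X_j)$ to be asymptotically normal with variance $2n^2Ek^2$. ∎

Let $Y=hW_h*B$. This stationary Gaussian field satisfies $\operatorname{Var}\langle Y,t\rangle=h^2\|W_h*t\|_2^2$.

**LEMMA 4.** *Assume* (B1)–(B3). *The uniform limit theorem holds if and only if $\mathcal A$ is pregaussian and*

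$$\mathcal E(Y;\mathcal A(\delta_n))\to0\quad\text{for every sequence }\delta_n\to0.\tag{8}$$

*If $\mathcal A$ is pregaussian and $\sup_{\mathcal A}|Z_n|$ is bounded in probability, then $\mathcal E(Y;\mathcal A-\mathcal A)$ is bounded.*

PROOF. The density $f$ is bounded above and below on $D$. By (F1), Lemma 3 and the standard criterion [18, Section 1.5], the uniform limit theorem holds exactly when $\mathcal A$ is pregaussian and $\sup_{\mathcal A(\delta_n)}|Z_n|\to0$ in probability for all $\delta_n\to0$. Assume that $\mathcal A$ is pregaussian, and let $\mathcal B=\mathcal B_n\subset\mathcal A-\mathcal A$.

*Step 1: decoupling.* Let $S'=n^{-1/2}\sum\Psi_i'$ be an independent copy of $S$, and put $R_n=h^{-1}\sup_{\mathcal B}|\int bSS'|$. The proof of (7) applies also to the centred vectors $\Psi_i\Psi_i'$, so the diagonal terms in $R_n$ are negligible. By Lemma 3 and (F5), $\sup_{\mathcal B}|Z_n|$ tends to zero in probability, or is bounded in probability, exactly when the same is true of $R_n$.

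*Step 2: moments.* Given $S'$, the variable $R_n$ is a seminorm of $S$ whose value at $n^{-1/2}\Psi_i$ is $O(\|S'\|_2/(\sqrt nh))$. Also $E(R_n\mid S')$ is a seminorm of $S'$ whose value at $n^{-1/2}\Psi_i'$ is $O(1/(\sqrt nh))$. Two applications of (F6) give

$$ER_n^2\lesssim(ER_n)^2+(nh^2)^{-1}.$$

By the Paley–Zygmund inequality, $R_n$ tends to zero in probability exactly when $ER_n=\mathcal E(S)\to0$. Likewise it is bounded in probability exactly when $\mathcal E(S)$ is bounded.

*Step 3: comparison.* It remains to show that

$$\mathcal E(S)\lesssim\mathcal E(Y)+w(\mathcal B)+o(1),\qquad\mathcal E(Y)\lesssim\mathcal E(S)+w(\mathcal B)+o(1).\tag{9}$$

Let $G$ be centred Gaussian with the covariance of $S$. By Lemma 1, we may apply Lemma 2 to each factor in turn, with $\eta=\log n/(\sqrt nh)\le(\log n)^{-1/2}$. This proves (9) with $G$ in place of $Y$.

Let $G_0$ be an independent centred Gaussian field with $\operatorname{Var}\langle G_0,t\rangle=E\langle\Phi(X_1)-\Psi_1,t\rangle^2$, and put $\tilde G=G+G_0$. Since $\Pi$ is an orthogonal projection, $\operatorname{Var}\langle\tilde G,t\rangle=h^2\int(W_h*t)^2f$. By (5), $h^{-1/2}G_0$ is tame. So (4) gives

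$$|\mathcal E(\tilde G)-\mathcal E(G)|\le2\mathcal E(G,G_0)+\mathcal E(G_0)\lesssim\sqrt{h\log n}\,(1+w(\mathcal A))\to0.$$

Finally, $f$ is bounded below on a neighbourhood of $D$, and $\int_{|u|>c/h}|W|\lesssim h^2$ for fixed $c>0$. Young's inequality therefore gives, for $t\in H$,

$$\operatorname{Var}\langle\tilde G,t\rangle\lesssim\operatorname{Var}\langle Y,t\rangle\lesssim\operatorname{Var}\langle\tilde G,t\rangle+h^6\|t\|_2^2.$$

Now (F1) and Lemma 2 with $\eta=h^2$ complete the proof of (9). ∎

The next lemma finds an exponential process inside the product $YY'$. Since $\hat W(0)=1$, we can fix a real even Schwartz function $\psi$ with $\int\psi^2=1$ whose Fourier transform is supported in $\{|\xi|\le1,\ |\hat W(\xi)|\ge1/2\}$. For $z\in\mathbb Z^2$ put $\psi^z(x)=\psi(x/h-z)$. By Poisson summation, $\sum_z(\psi^z)^2=1$. With $L_z$ as in (F3), set

$$u_z(b)=h^{-2}\int b\,(\psi^z)^2,\qquad\mathcal F(\mathcal B)=hE\sup_{b\in\mathcal B}\Big|\sum_zL_zu_z(b)\Big|.$$

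**LEMMA 5.** *Assume* (B1) *and* (B3). *There is a constant $A$ such that*

$$h\gamma_1(\mathcal B,d_{Ah})\lesssim\mathcal F(\mathcal B)\lesssim\mathcal E(Y;\mathcal B).\tag{10}$$

*If $\mathcal A$ is pregaussian and $\mathcal F(\mathcal A(\sqrt h))\to0$, then $\Gamma(r)\to0$.*

PROOF. Let $F=\sum_z\zeta_z\psi^z$ with independent standard normal $\zeta_z$. By the sampling theorem,

$$\operatorname{Var}\langle F,t\rangle=h^4\sum_z(\psi_h*t)(hz)^2=h^2\|\psi_h*t\|_2^2\lesssim\operatorname{Var}\langle Y,t\rangle.\tag{11}$$

Applying (F1) to each factor gives $\mathcal E(F)\lesssim\mathcal E(Y)$.

In $\int bFF'$, multiply both $\zeta_z$ and $\zeta_z'$ by the same random sign, independently for each $z$. This leaves the law unchanged, and averaging over the signs removes the off-diagonal terms. By Jensen's inequality,

$$\mathcal E(F)\ge hE\sup_{\mathcal B}\Big|\sum_z\zeta_z\zeta_z'u_z(b)\Big|.$$

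The sum of two independent copies of $\zeta_z\zeta_z'$ has characteristic function $(1+t^2)^{-1}$, so it has the law of $L_z$. Thus $\mathcal F(\mathcal B)\le2\mathcal E(F)$, which proves the second inequality in (10).

The $u_z(b)$ are the values on $h\mathbb Z^2$ of $(\psi^2)_h*b$. This function has spectrum in $|\xi|\le2/h$. As $2<\pi$, it is recovered from those values by interpolation with a Schwartz function, so its supremum norm is at most $C\sup_z|u_z(b)|$.

The Fourier transform of $\psi^2$ does not vanish near 0. Hence for large $A$ we have $\kappa_A=v*\psi^2$ with $v$ a Schwartz function. It follows that $\|\kappa_{Ah}*b\|_\infty\lesssim\sup_z|u_z(b)|$, and (F3) gives the first inequality in (10).

For the last assertion, split $\mathcal A$ into $N(\delta)$ parts, each contained in a translate of $\mathcal A(\delta)$. Keep the trivial partition until $2^{2^{k-1}}\ge N(\delta)$. From then on, refine these parts by the partitions of $\mathcal A(\delta)$ of stage $k-1$. Since $d_r$ is bounded by a constant,

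$$\gamma_1(\mathcal A,d_r)\lesssim1+\log N(\delta)+\gamma_1(\mathcal A(\delta),d_r).$$

With $\delta=\sqrt h$, (F1) and (10) give $\Gamma(Ah_n)\to0$. For $r'\le r/2$ we have $\kappa_r=\kappa_r*\kappa_{r'}$, and therefore

$$\Gamma(r)\lesssim(r/r')\Gamma(r').\tag{12}$$

Take $r'=Ah_n$, where $n$ is the first index with $Ah_n\le r/2$. By (B3), $r/r'$ stays bounded as $r\to0$. ∎

### 3.1. *Proof of Theorem* 1

Necessity follows from Lemmas 4 and 5.

For sufficiency, let $\mathcal W$ denote convolution with $W_h$ on $L^2(\mathbb R^2)$ and $M_b$ multiplication by $b$. Then

$$h^{-1}\int bYY'=\langle B,O(b)B'\rangle,\qquad O(b)=h\mathcal WM_b\mathcal W.$$

Since $\|\mathcal W\|_{op}\le\|W\|_1$ and $\|M_b\mathcal W\|_{HS}=h^{-1}\|b\|_2\|W\|_2$,

$$\|O(b)\|_{HS}\lesssim\|b\|_2,\qquad\|O(b)\|_{op}\lesssim h\|b\|_\infty.\tag{13}$$

Put $r_j=2^{-j}h$ and write $b=\sum_{j\ge0}b^j$ in $L^2$, where $b^0=\kappa_h*b$ and $b^j=(\kappa_{r_j}-\kappa_{r_{j-1}})*b$ for $j\ge1$. Then $\|b^j\|_2\lesssim\|b\|_2$ and $\|b^j\|_\infty\lesssim\|\kappa_{r_{j+1}}*b\|_\infty$.

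For $j\ge1$, the spectrum of $b^j$ lies in $|\xi|\ge2^{j-1}/h$. Split $\mathcal W=\mathcal W'+\mathcal W''$, where $\mathcal W'$ retains the frequencies $|\xi|<2^{j-2}/h$. Then $\mathcal W'M_{b^j}\mathcal W'=0$, and $\|\mathcal W''\|_{op}\lesssim2^{-js}$ by (B4). Arguing as for (13), we obtain for all $j\ge0$

$$\|O(b^j)\|_{HS}\lesssim2^{-js}\|b\|_2,\qquad\|O(b^j)\|_{op}\lesssim h2^{-js}\|\kappa_{r_{j+1}}*b\|_\infty.$$

Products of partitions show that $\gamma_1(\mathcal A(\delta),d_r)\lesssim\gamma_1(\mathcal A,d_r)$. Applying (F2) for each $j$ and summing, we get

$$\mathcal E(Y;\mathcal A(\delta))\lesssim\sum_{j\ge0}\big(2^{-js}\omega(\delta)+2^{-j(s-1)}\Gamma(r_{j+1})\big)\lesssim\omega(\delta)+\sup_{r\le h}\Gamma(r).$$

Thus (2) implies (8). ∎

### 3.2. *Proof of Theorem* 2

(i) Let $\varepsilon=\sqrt h$, and let $\pi a$ be a nearest point to $a$ in a minimal $\varepsilon$-net of $\mathcal A$. For $a-a'\in\mathcal A(\delta_n)$ write

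$$a-a'=(\pi a-\pi a')+(a-\pi a)-(a'-\pi a').$$

The first term ranges over at most $N(\varepsilon)^2$ elements of $\mathcal A(\delta_n+2\varepsilon)$, and we bound its contribution by (F2) and (13). The other two terms lie in $\mathcal A(\varepsilon)$, and for them we use (4). Thus

$$\mathcal E(Y;\mathcal A(\delta_n))\lesssim\omega(\delta_n+2\varepsilon)+h(1+\log N(\varepsilon))+\sqrt{\log n}\,\omega(\varepsilon)+(nh)^{-1}.$$

Every term tends to zero, by (F1) and because $\log n\lesssim\log(1/\varepsilon)$. Lemma 4 now applies.

(ii) A bounded $P$-Donsker class supported in $D$ is pregaussian. By Lemma 5 and Theorem 1, it is enough to show that $\mathcal F(\mathcal B)\to0$ for $\mathcal B=\mathcal A(\sqrt h)$.

We use Le Cam's Poissonization argument. For each $z$, draw a Poisson(1) number of points $V_{z,1},V_{z,2},\dots$ from the density $h^{-2}(\psi^z)^2$. Attach to them independent marks $L_{z,1}=L_z,L_{z,2},\dots$ of the same law. Then

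$$E\Big(\sum_{z,i}L_{z,i}b(V_{z,i})\,\Big|\,(L_z)\Big)=(1-e^{-1})\sum_zL_zu_z(b).$$

The points form a Poisson process of intensity $h^{-2}$. On $D$ this is at most $mf$, for an integer $m$ of order $h^{-2}$. Adding independent points with symmetric marks can only increase the expected supremum. So, with $N$ Poisson of mean $m$,

$$\mathcal F(\mathcal B)\lesssim hE\sup_{\mathcal B}\Big|\sum_{i\le N}L_ib(X_i)\Big|\lesssim m^{-1/2}E\sup_{\mathcal B}\Big|\sum_{i\le m}L_ib(X_i)\Big|.$$

The last step uses $E\lceil N/m\rceil\le2$. For a Donsker class the right side tends to zero, by asymptotic equicontinuity in mean and the multiplier inequality [18, Lemmas 2.3.11 and 2.9.1]. Centring is immaterial here, since $\sup_{\mathcal B}|Pb|\to0$. ∎

### 3.3. *Proof of Theorem* 3

For $j\ge1$, divide $D$ into $4^j$ squares of side $2^{-j}$. Let $\mathcal A_j$ consist of the indicators of all unions of exactly $k_j=\lceil2^jj^{-\tau}\rceil$ of them, and let $\mathcal A=\bigcup_j\mathcal A_j$. Each $\mathcal A_j$ is finite and its members satisfy $2^{-j}\le\|a\|_2\le2^{-j/2}$. Hence $\mathcal A$ is totally bounded.

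Suppose that $a\in\mathcal A_j$, $a'\in\mathcal A_{j'}$, $j\le j'$ and $0<\|a-a'\|_2\le\delta<1$. Then $2^{-j'}\le\delta$, and consequently $2^{-j}\le\|a\|_2\le2\sqrt\delta$. By a union bound, $\sup_j\max_Qj^{-1/2}2^j|B(1_Q)|$ is integrable, where $Q$ runs over the squares of level $j$. Therefore

$$\omega(\delta)\lesssim\sup\{k_j2^{-j}\sqrt j:2^{-j}\le2\sqrt\delta\}\lesssim(\log1/\delta)^{1/2-\tau}.\tag{14}$$

Choose $c>0$ so that $\int_{|u|>1/(2c)}|\kappa|\le1/4$, and take $r=c2^{-j}$. For $a\in\mathcal A_j$, the function $\kappa_r*a$ is within $1/4$ of $a$ at the centre of each square of level $j$. So distinct members of $\mathcal A_j$ are at $d_r$-distance at least $1/2$. There are $\binom{4^j}{k_j}\ge2^{jk_j}$ of them, whence

$$\Gamma(c2^{-j})\gtrsim2^{-j}jk_j\ge j^{1-\tau}.$$

By Theorem 1, the uniform limit theorem fails.

If $\tau<1$, then (12) shows that $\Gamma(r)\to\infty$. By (10), $\mathcal E(Y;\mathcal A-\mathcal A)\to\infty$. By Lemma 4, $\sup_{\mathcal A}|Z_n|$ is not bounded in probability. ∎

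### 3.4. *Proof of Theorem* 4

The weights will oscillate at the frequencies of many side lobes of $\hat W$ at once.

*Construction.* Let $\nu_j=(2^j+1)\pi$. Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)^2$, and put

$$\chi^j(u)=-\nu_j^{-2}\,\partial_1^2\big(\chi(u)\cos\nu_ju_1\big).$$

Scale $\chi$ so that $|\chi^j|\le1$ for all $j$. As $j\to\infty$,

$$c_j=\int\chi^j(u)\psi^2(u)\cos(\nu_ju_1)\,du\to\tfrac12\int\chi\psi^2>0.$$

For each large integer $l$ choose a term $h(l)$ of the bandwidth sequence, in such a way that $\log(1/h(l))\ge2^{6l}$ and $h(l+1)\le2^{-l}h(l)$. With $h=h(l)$ and $l<j\le2l$, put

$$N_{lj}=2^jl^{-1/2}h^{-1},\qquad k_{lj}=\lfloor N_{lj}/\log(1/h)\rfloor.$$

Since $\sum_jk_{lj}\le1/h$, we can form disjoint groups of $\lfloor h^{-1/2}\rfloor$ cells $h(z+D)\subset D$, with $k_{lj}$ groups carrying the label $j$.

A member of $\mathcal A_l$ is obtained by choosing one cell $z$ and one sign in each group, and adding the functions $\pm\chi^j(x/h-z)$, where $j$ is the label of the group. Let $\mathcal A=\bigcup_l\mathcal A_l$.

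*Condition* (2) *holds.* Each $\mathcal A_l$ is finite, and

$$w(\mathcal A_l)\lesssim\sum_jk_{lj}h\sqrt{\log(1/h)}\lesssim2^{-l}.$$

These bounds are summable, so $\mathcal A$ is pregaussian.

Call the part of $a$ coming from the groups of level $l$ and label $j$ its $(l,j)$ component. This component is zero if $a$ belongs to another level. It has at most $1+e^{N_{lj}}$ possible values. It is also $(h(l)/\nu_j)^2$ times a second derivative of a bounded function. Its convolution with $\kappa_r$ is therefore $O(\min(1,x_{lj}^{-2}))$, where $x_{lj}=r2^j/h(l)$.

In lexicographic order, both $N_{lj}$ and $x_{lj}$ at least double at each step. At stage $k$, partition $\mathcal A$ according to the values of the components with $CN_{lj}\le2^k$. For a suitable constant $C$ this uses at most $2^{2^k}$ cells, and it gives

$$\Gamma(r)\lesssim r\sum_{l,j}N_{lj}\min(1,x_{lj}^{-2})=\sum_{l,j}l^{-1/2}\min(x_{lj},x_{lj}^{-1}).$$

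The terms with $l\ge l_1$ add up to $O(l_1^{-1/2})$ uniformly in $r$. Each of the finitely many other terms tends to zero with $r$. So $\Gamma(r)\to0$.

*Condition* (8) *fails.* Take $h=h(l)$ and put $\psi^{z,j}(x)=\psi^z(x)\cos(\nu_j(x_1/h-z_1))$. With independent standard normal coefficients, let

$$F=\sum_z\zeta_z\psi^z,\qquad F'=\sum_{l<j\le2l}\nu_j^{-1}\sum_z\zeta_{zj}'\psi^{z,j}.$$

Since $\nu_j$ is a multiple of $\pi$, we have $\psi^{z,j}=\pm\psi^z\cos(\nu_jx_1/h)$. The identity in (11) then gives

$$\sum_z\langle\psi^{z,j},t\rangle^2\lesssim h^2\int_{h\xi\in\Omega_j}|\hat t(\xi)|^2d\xi,$$

where $\Omega_j$ is the union of the unit discs centred at $(\pm\nu_j,0)$. These sets are disjoint. On $\Omega_j$,

$$|\hat W(\xi)|=\Big|\frac{4\sin(\xi_1/2)\sin(\xi_2/2)}{\xi_1\xi_2}\Big|\gtrsim\nu_j^{-1}.$$

Thus the covariances of both $F$ and $F'$ are at most a constant times that of $Y$. By (F1), $\mathcal E(F,F')\lesssim\mathcal E(Y)$.

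In each group with label $j$, select the cell $z$ which maximizes $|\zeta_z\zeta_{zj}'|$, and give it the sign of $\zeta_z\zeta_{zj}'$. This defines a random $a\in\mathcal A_l$. The expected maximum in each group is at least $c\log(1/h)$, because $\Pr(|\zeta\zeta'|>u)\gtrsim e^{-2u}$.

Condition on the absolute values of all the coefficients, which determine the selected cells. The sign attached to a selected pair $(z,j)$ is orthogonal to every product of a coefficient of $F$ and a coefficient of $F'$, except $\zeta_z\zeta_{zj}'$. Hence

$$h^{-1}E\int aFF'\gtrsim h\sum_{l<j\le2l}\nu_j^{-1}c_jk_{lj}\log(1/h)\gtrsim l^{1/2}.$$

Finally $\mathcal A_l=-\mathcal A_l$, so $2\mathcal A_l\subset\mathcal A(\delta)$ with $\delta=2\max_{\mathcal A_l}\|a\|_2\to0$. Thus (8) fails along the subsequence $h(l)$, and Lemma 4 completes the proof. ∎

## 4. Concluding remarks

Whenever the uniform limit theorem holds, $\sup_{\mathcal A}Z_n$ converges in law to $\sup_{\mathcal A}Z$. Moreover $Z_n(\hat a_n)$ has the same normal limit as $Z_n(a)$ for any data-dependent $\hat a_n\in\mathcal A$ with $\|\hat a_n-a\|_2\to0$ in probability, $a\in\mathcal A$.

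Condition (2) is strictly stronger than pregaussianity, by Theorem 3. It is also strictly weaker than the Donsker property. To see this, take $k_j=j$ in Section 3.3. The first bound in (14) gives $\omega(\delta)=O(\delta^{1/3})$, so Theorem 2(i) applies. Yet every finite subset of $D$ is covered by members of arbitrarily small area, so the class is not even Glivenko–Cantelli.

Two questions remain open here. We have not treated bandwidths for which $nh^2$ tends to infinity more slowly than $(\log n)^3$. For kernels violating (B4), Lemma 4 gives an exact condition in terms of a Gaussian field, but we have no geometric form of it.

## REFERENCES

[1] Alexander, K. S. and Pyke, R. (1986). A uniform central limit theorem for set-indexed partial-sum processes with finite variance, *Ann. Probab.*, **14**, 582–597.

[2] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates, *Ann. Statist.*, **1**, 1071–1095.

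[3] Dedecker, J. (2001). Exponential inequalities and functional central limit theorems for random fields, *ESAIM Probab. Statist.*, **5**, 77–104.

[4] de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics, *Ann. Probab.*, **23**, 806–816.

[5] Ghorai, J. K. (1982). A note on a quadratic measure of deviation of density estimates, *Ann. Inst. Statist. Math.*, **34**, A, 467–477.

[6] Giné, E. and Mason, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator, *Bernoulli*, **10**, 721–752.

[7] Giné, E., Mason, D. M. and Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process, *Ann. Probab.*, **31**, 719–768.

[8] Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators, *Probab. Theory Related Fields*, **141**, 333–387.

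[9] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, **14**, 1–16.

[10] Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels, arXiv:2504.10866.

[11] Khmaladze, E. V. (1983). Martingale limit theorems for divisible statistics, *Theory Probab. Appl.*, **28**, 530–548.

[12] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

[13] Radulović, D. and Wegkamp, M. (2009). Uniform central limit theorems for pregaussian classes of functions, *High Dimensional Probability V*, IMS Collections, **5**, 84–102.

[14] Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence, *Ann. Statist.*, **3**, 1–14.

[15] Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis, *J. ACM*, **54**, Article 21.

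[16] Talagrand, M. (1994). The supremum of some canonical processes, *Amer. J. Math.*, **116**, 283–325.

[17] Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg.

[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
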